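\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\g}{\mathsf g}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{How Many Samples per Domain Are Necessary and Sufficient?\\ A Characterization by Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
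\maketitle

\begin{abstract}
A learner observes $E$ random domains through $N$ samples each and is then evaluated on a new domain. Most theory treats $N$ as infinite, or pays for a finite $N$ with the sampling error of a single domain. In this work, we determine the true cost of a finite $N$. For every bounded integral probability metric between domains, and for all $E$ and $N$, we characterize the minimax excess risk over losses that are Lipschitz in that metric. Our bounds match up to an absolute constant and a fixed power of $\ln N$. The answer is given by combinatorial discrepancy. In particular, with enough domains, $N$ random samples per domain are worth as much as $N$ optimally chosen ones, and no more. For the hardest classes of VC dimension $d$, accuracy $\epsilon$ is attainable, up to logarithmic factors, exactly when $E\gtrsim\epsilon^{-2}$ and $N\gtrsim \epsilon^{-2}(\ln E)^{-1/d}+\epsilon^{-2d/(d+1)}$. The irreducible requirement per domain is therefore polynomially smaller than the classical $\epsilon^{-2}$, but it is approached only logarithmically in the number of domains.
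\end{abstract}

\section{Introduction}

Learning across domains involves two sample sizes: the number $E$ of training domains and the number $N$ of samples in each. This two-stage model underlies both domain generalization (DG)~\citep{blanchard} and meta-learning~\citep{baxter}. The role of $E$ is increasingly well understood~\citep{dhs}. The role of $N$ is usually handled by replacing each domain with its empirical distribution, which costs at least order $N^{-1/2}$ in the bounds, however large $E$ is.

\citet{zheng} recently asked when the samples in each domain can be regarded as sufficient. That work proposes a criterion of the form $N\ge \chi/E+\mu_\epsilon$, in which domains substitute for samples down to an irreducible intercept. The criterion is read off an upper bound for one objective, so it does not show that an intercept is necessary. Two questions remain. How many samples per domain are needed when domains are unlimited? At what rate can domains replace samples? To our knowledge, sharp answers for general losses were known only in special cases, such as domains that are single coins~\citep{tian,vinayak}.

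We answer both questions for every bounded integral probability metric $\|P-Q\|=\sup_{f\in\cF}|Pf-Qf|$. These metrics include the $\mathcal H$-divergence~\citep{bendavid}, maximum mean discrepancy, total variation, and the $1$-Wasserstein distance. Let $\alpha(n)$ be the worst-case error of approximating a \emph{known} domain by $n$ of its points, chosen as well as possible. We prove that, up to logarithmic factors in $N$, the minimax excess risk over Lipschitz losses is
\begin{equation}
\label{eq:main}
\frac1{\sqrt E}+\max_{L\le j\le N}\ \alpha(j)\sqrt{\frac jN}\,,
\qquad L=\min\{N,\lceil 1+\ln E\rceil\}.
\end{equation}

This work makes three contributions.
\begin{itemize}
\item We construct a learner that attains \eqref{eq:main}. It needs no assumption on the meta-distribution or on the structure of $\cF$, and its constants are absolute.
\item We prove the matching lower bound for each individual $\cF$. It also holds for binary classification in the DG model of \citet{blanchard}, against improper learners.
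\item We derive necessary and sufficient criteria for $N$. The irreducible error is $\alpha(N)$, so known results in discrepancy theory translate directly into per-domain sample requirements.
\end{itemize}

\section{Theoretical Results}

\subsection{Preliminaries}

Let $\cZ$ be a countable set of examples; countability avoids questions of measurability. A \emph{domain} is a distribution $P$ on $\cZ$, and $Pf$ is the mean of $f$ under $P$. Fix any class $\cF$ of functions $\cZ\to[0,1]$. For a finite signed measure $\sigma$, put $\|\sigma\|=\sup_{f\in\cF}|\sigma f|$. We normalize so that $\sup_{z,z'}\|\delta_z-\delta_{z'}\|=1$. Every bounded integral probability metric that is not identically zero has this form after rescaling.

The training domains $P_1,\dots,P_E$ are drawn independently from an unknown meta-distribution $\mu$. The learner sees $N$ independent samples from each and selects one of $K\ge2$ models. A known loss $\gamma(\theta,P,z)\in[0,1]$ gives the cost of model $\theta$ at example $z$ in domain $P$. We call it \emph{Lipschitz} if $|\gamma(\theta,P,z)-\gamma(\theta,Q,z)|\le\|P-Q\|$ for all $\theta,z,P,Q$. The risk on a new domain and the minimax excess risk are
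\[
R(\theta)=\Ex_{P\sim\mu}\Ex_{z\sim P}\,\gamma(\theta,P,z),
\qquad
\epsilon_K(E,N)=\sup_{\gamma\text{ Lipschitz}}\ \inf_{\hat\theta}\ \sup_\mu\ \Big(\Ex R(\hat\theta)-\min_\theta R(\theta)\Big).
\]

This setting covers three standard objectives. The first is marginal transfer learning with the idealized risk of \citet{blanchard}. There $z=(x,y)$ and $\gamma=|f_\theta(P_X,x)-y|$, for rules $f_\theta$ that are Lipschitz in the input marginal $P_X$. The second is the selection of a hypothesis class~\citep{baxter}, where $\gamma=\inf_{h\in\mathcal H_\theta}\err_P(h)$. The third is any $\frac12$-Lipschitz penalty on the relative loss $\err_P(h_\theta)-\inf_{h\in\mathcal H}\err_P(h)$, which compares a classifier with each domain's own optimum, as in \citet{zheng}. In the last two cases, $\cF$ consists of the error indicators of all hypotheses involved.

Our complexity measure is the volume bound of discrepancy theory~\citep{lsv,banaszczyk}.

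\begin{definition}
For $z_0,\dots,z_k\in\cZ$, let $\cC(z_0,\dots,z_k)=\{x\in\R^k:\|\sum_{i=1}^kx_i(\delta_{z_i}-\delta_{z_0})\|\le1\}$. Define
\[
\Lambda(n)=\max_{1\le k\le n}\ \sup_{z_0,\dots,z_k}\ \vol\big(\cC(z_0,\dots,z_k)\big)^{-1/k},
\qquad
\rho(L)=\max_{L\le j\le N}\frac{\Lambda(j)}{\sqrt{jN}}\quad(1\le L\le N).
\]
\end{definition}

The function $\Lambda$ is nondecreasing and $\Lambda(1)=1/2$, so $\rho(L)\ge1/(2N)$. It is finite because each $\cC$ contains the unit $\ell_1$ ball. Proposition~\ref{prop:equiv} shows that $\Lambda(n)$ equals $n\alpha(n)$ up to logarithmic factors.

Throughout, $\lambda=\ln(eN)$, and $L_x=\min\{N,\lceil1+\ln x\rceil\}$ for $x\ge1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We also use the following notation in the proofs. Fix $z_*\in\cZ$ and let $v(z)=(f(z)-f(z_*))_{f\in\cF}$, an element of $\BB=\ell_\infty(\cF)$. Then $\|v(z)\|\le1$ and $\|P-Q\|=\|Pv-Qv\|$. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $\varepsilon_i$ for independent uniform signs. For a linear map $T$ from $\R^p$ to a normed space, and for $w:\cZ\to\BB$, put
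\[
\g(T)=\big(\Ex\|TG\|^2\big)^{1/2},
\qquad
\Rad_n(w)=\Ex\Big\|\sum_{i=1}^n\varepsilon_iw(Z_i)\Big\|,
\]
where the $Z_i$ are fresh independent samples from the domain $P$ under consideration.

\subsection{Upper Bounds}

Averaging over domains removes variance but not bias. We therefore begin with a single domain and trade one for the other.

\begin{theorem}[Bias Bound]
\label{thm:bias}
Let $1\le L\le N$ be integers, and let $\Phi$ be a $1$-Lipschitz function from domains to $[0,1]$. There is a randomized statistic $\hat\Phi$ of $N-1$ samples such that $|\hat\Phi|\le e^{L/(16\lambda)}$ always and, for every domain $P$,
\[
|\Ex\hat\Phi-\Phi(P)|\le C\lambda^8\rho(L).
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho(L)$, $J=\lceil16\lambda\rceil$, and $n=\lfloor(N-1)/(J+3)\rfloor$. If $n=0$, then $N$ is bounded by an absolute constant and $\hat\Phi=0$ suffices. Otherwise $cN/\lambda\le n\le N/(16\lambda)$, and we use $J+3$ disjoint blocks of $n$ samples.

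From the first $J$ blocks, Lemma~\ref{lem:learn} constructs $u:\cZ\to\R^p$, a linear map $T:\R^p\to\BB$, and $w:\cZ\to\BB$ such that
\[
v=Tu+w,\qquad |u|\le1,\qquad \g(T)\le C\lambda^{13/2}\sqrt{LN}\,\rho,\qquad \Ex\Rad_n(w)\le C\lambda^5N\rho .
\]
Let $\hat P$ be the empirical distribution of the next block. By symmetrization,
\[
\Ex\|\hat Pw-Pw\|\le 2\,\Ex\Rad_n(w)/n\le C\lambda^6\rho .
\]

Define $\tilde\Phi(y)=\min\{1,\inf_Q(\Phi(Q)+\|y-Qv\|)\}$ for $y\in\BB$. This function is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\tilde\Phi(Pv)=\Phi(P)$. Put $h(x)=\tilde\Phi(Tx+\hat Pw)$. Since $Pv=T(Pu)+Pw$, for every $\tau>0$ we have
\[
|h(Pu+\tau G)-\Phi(P)|\le\tau\|TG\|+\|\hat Pw-Pw\|.
\]
Conditionally on the first $J+1$ blocks and the randomization, apply Lemma~\ref{lem:smooth} to $u$ and $h$ on the last two blocks. Take $\beta=Ln/N$ and $\kappa=\sqrt{8\lambda}$, and call the resulting statistic $\hat\Phi$. Then $|\hat\Phi|\le e^\beta\le e^{L/(16\lambda)}$, and the smoothing scale is $\tau=4\kappa/\sqrt{\beta n}\le C\lambda^{3/2}/\sqrt{LN}$. Hence the bias is at most
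\[
C\lambda^8\rho+C\lambda^6\rho+3\cdot2^{-n}+ne^{-2\lambda}.
\]
The last two terms sum to at most $C\lambda/N\le C\lambda\rho$.
\end{proof}

\noindent\textbf{Remarks}. (a) The statistic is not an accurate estimate of $\Phi(P)$. Only its mean is accurate, so there is no conflict with single-domain lower bounds. (b) The mean $\Ex\hat\Phi$ is a polynomial in $P$ of degree less than $N$. The case $L=N$ is thus a Jackson-type approximation theorem on the space of distributions.

\begin{theorem}[Generalization Bound]
\label{thm:upper}
Let $E'=E/\log_2K\ge1$. Then
\[
\epsilon_K(E,N)\le C\sqrt{\frac{\log_2K}{E}}+C\lambda^8\rho(L_{E'}).
\]
\end{theorem}

\begin{proof}
Let $L=L_{E'}$. In each training domain, set one sample $z$ aside. For each $\theta$, apply Theorem~\ref{thm:bias} with $\Phi=\gamma(\theta,\cdot,z)$ to the other samples. Let $\hat R(\theta)$ be the average of these statistics over the domains, and let $\hat\theta$ minimize $\hat R$.

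We have $|\Ex\hat R(\theta)-R(\theta)|\le C\lambda^8\rho(L)$ for every $\theta$. The domains are independent, so Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
\Ex\max_\theta|\hat R(\theta)-\Ex\hat R(\theta)|\le e^{L/(16\lambda)}\sqrt{2\ln(2K)/E}\le 2e^{L/(16\lambda)}/\sqrt{E'} .
\]
Recall that $L\le2+\ln E'$. If $E'\le N^4$, then $L\le4\lambda$, and the right side is at most $C/\sqrt{E'}$. If $E'>N^4$, it is at most $C(E')^{-7/16}\le C/N\le C\rho(L)$. The excess risk is at most $2\max_\theta|\hat R(\theta)-R(\theta)|$, which proves the claim.
\end{proof}

\noindent\textbf{Remarks}. (a) The first term is the usual bound for fully observed domains. The second is the price of a finite $N$. (b) An infinite model family is handled by selecting from a uniform $\eta$-cover of its losses, at an additional cost of $\eta$.

\subsection{Matching Lower Bounds}

We now show that the second term is unavoidable for every $\cF$.

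\begin{theorem}
\label{thm:lower}
For every $\cF$ and all $E,N\ge1$ and $K\ge2$,
\[
\epsilon_K(E,N)\ge c\big(E^{-1/2}+\rho(L_E)\big).
\]
Suppose moreover that $\cZ=\mathcal X\times\{0,1\}$ and that the functions in $\cF$ depend only on $x$. Give a rule $f(P_X,x)\in[0,1]$ the loss $|f(P_X,x)-y|$. Then there are two $1$-Lipschitz rules with the following property. For every learner, even one that may output any rule, there is a $\mu$ under which, with probability at least $0.49$, its risk exceeds that of the better of the two rules by at least $\rho(L_E)/100$.
\end{theorem}

\begin{proof}
Let $j$ attain the maximum in $\rho(L_E)$, and put $\Delta=\rho(L_E)/50$. Lemma~\ref{lem:priors} gives meta-distributions $\mu_0,\mu_1$ whose supports are at distance at least $\Delta$. If $j=N$, they generate the same law of the training set. If $j<N$, then $j\ge1+\ln E$, and the two laws have total variation distance at most $Ee^{-4j}\le e^{-4}$.

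For $b\in\{0,1\}$, let $\gamma(b,P,z)$ be the distance from $P$ to the support of $\mu_b$. Under $\mu_b$, model $b$ has risk $0$ and the other model has risk at least $\Delta$. Every learner selects the wrong model with probability at least $(1-e^{-4})/2$ under one of $\mu_0,\mu_1$. Thus $\epsilon_2(E,N)\ge0.49\Delta$.

Next, choose $z_0,z_1$ with $\|\delta_{z_0}-\delta_{z_1}\|\ge1/2$, and let $\gamma(b,P,z)=\|P-\delta_{z_b}\|$. Consider the two meta-distributions on $\{\delta_{z_0},\delta_{z_1}\}$ that give the first domain probability $1/2\pm1/(8\sqrt E)$. By Pinsker's inequality, their training laws have total variation distance at most $1/2$. A wrong selection costs at least $1/(8\sqrt E)$, so $\epsilon_2(E,N)\ge1/(32\sqrt E)$. Duplicating models extends both bounds to all $K$.

For the last statement, define $\nu_b$ as follows. Toss a fair coin $a\in\{0,1\}$, take the input marginal of a domain drawn from $\mu_a$, and label every input $a\oplus b$. The training laws under $\nu_0$ and $\nu_1$ again have distance at most $e^{-4}$. Let $f_0(P_X)$ be the distance from $P_X$ to the input marginals in the support of $\mu_0$, truncated at $\Delta$, and let $f_1=1-f_0$. Under $\nu_b$, the rule $f_b$ has risk $(1-\Delta)/2$. The risks of any rule under $\nu_0$ and $\nu_1$ sum to $1$. Hence, under one of them, the learner's output has risk at least $1/2$ with probability at least $(1-e^{-4})/2>0.49$.
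\end{proof}

\noindent\textbf{Remarks}. (a) Theorems~\ref{thm:upper} and~\ref{thm:lower} give our main result: for every $\cF$, $E$, and $N$,
\begin{equation}
\label{eq:two}
c\big(E^{-1/2}+\rho(L_E)\big)\ \le\ \epsilon_2(E,N)\ \le\ C\big(E^{-1/2}+\lambda^8\rho(L_E)\big).
\end{equation}
(b) The lower bound needs only two models. The per-domain requirement thus comes from the metric on domains, and a small model family does not remove it.

\subsection{Criteria}

We first relate $\Lambda$ to two familiar quantities, the discrepancy and the optimal coreset error:
\begin{gather*}
\disc(n)=\max_{k\le n}\ \sup_{z_1,\dots,z_k}\ \min_{\sigma\in\{\pm1\}^k}\ \sup_{f\in\cF\cup\{1\}}\Big|\sum_{i=1}^k\sigma_if(z_i)\Big|,\\
\alpha(n)=\sup_P\ \inf_{z_1,\dots,z_n\in\operatorname{supp}P}\Big\|P-\frac1n\sum_{i=1}^n\delta_{z_i}\Big\|.
\end{gather*}
The following comparison combines standard arguments~\citep{matousek,dntt}.

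\begin{proposition}
\label{prop:equiv}
For all $n\ge1$,
\[
c\Lambda(n)\le\disc(n)\le C\Lambda(n)\ln(2n),
\qquad
c\Lambda(n)\le n\alpha(n)\le C\Lambda(n)\ln^2(2n).
\]
\end{proposition}

\begin{proof}
We may assume $1\in\cF$, since adding it changes none of the three quantities. The vectors $\delta_{z_i}-\delta_{z_0}$, $i\le n$, have hereditary discrepancy at most $2\disc(n)$. Lemma~\ref{lem:facts}(f) then gives the first inequality.

For the second, take $k\le n$ points and the body $\{x\in\R^k:\|\sum_ix_i\delta_{z_i}\|\le1\}$, which contains $\pm e_k$. In the coordinates $(x_1,\dots,x_{k-1},\sum_ix_i)$, its section at $\sum_ix_i=0$ has volume at least $\Lambda(n)^{-(k-1)}$. By convexity, the body has volume at least $(2/k)\Lambda(n)^{-(k-1)}\ge(2\Lambda(n))^{-k}$. Apply Lemma~\ref{lem:facts}(f) again.

For the third, take distinct points $z_0,\dots,z_k$ with $k\le n$. The domains on them form a simplex of volume $1/k!\ge k^{-k}$. It is covered by $\binom{n+k}{k}\le(2en/k)^k$ translates of $\alpha(n)\,\cC(z_0,\dots,z_k)$, one for each $n$-point empirical distribution. Comparing volumes gives $\Lambda(n)\le2en\alpha(n)$.

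For the fourth, coloring in groups of $n$ shows that $\disc(j)\le\lceil j/n\rceil\disc(n)$. Choose $m=2^sn$ with $n^2\le m<2n^2$. By symmetrization and Lemma~\ref{lem:subspace} with $k=0$, some $m$-point sample from $P$ has error at most
\[
C\ln(2m)\,m^{-1/2}\sum_{j\le m}\Lambda(j)j^{-3/2}\le C\ln(2n)\disc(n)/n .
\]
We halve this sample $s$ times. An optimal coloring of $2j$ points can be balanced by flipping at most $\disc(2j)/2$ signs. Keeping one color then moves the empirical distribution by at most $\disc(2j)/j\le2\disc(n)/n$, since $n$ divides $j$. As $s\le\log_2(2n)$, we obtain $\alpha(n)\le C\ln(2n)\disc(n)/n$.
\end{proof}

Together with \eqref{eq:two}, this proves \eqref{eq:main}. It also identifies the error that no number of domains can remove.

\begin{corollary}[Irreducible Error]
\label{cor:limit}
Each of the following quantities lies between $c\lambda^{-2}\alpha(N)$ and $C\lambda^8\alpha(N)$:
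\begin{enumerate}
\item[(i)] $\lim_{E\to\infty}\epsilon_K(E,N)$, for any fixed $K\ge2$;
\item[(ii)] the supremum of the Wasserstein distance $\sup_{\Phi\ 1\text{-Lipschitz}}|\int\Phi\,d\mu-\int\Phi\,d\mu'|$ over meta-distributions $\mu,\mu'$ that induce the same law on the $N$ samples of a domain.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $E$, we have $L_E=L_{E'}=N$, and $\rho(N)=\Lambda(N)/N$. Thus (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:equiv}. In (ii), the lower bound is Lemma~\ref{lem:priors} with $j=N$. For the upper bound, shift $\Phi$ to take values in $[0,1]$. The statistic of Theorem~\ref{thm:bias} with $L=N$ has the same mean under $\mu$ and $\mu'$, so the two integrals differ by at most twice its bias.
\end{proof}

\begin{corollary}[Criterion for VC Classes]
\label{cor:vc}
Fix $d\ge1$, let $0<\epsilon<1/2$, and put
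\[
N_*(E,\epsilon)=\frac{1}{\epsilon^2(1+\ln E)^{1/d}}+\frac1{\epsilon^{2d/(d+1)}} .
\]
For every binary class $\cF$ of VC dimension at most $d$, we have $\epsilon_2(E,N)\le\epsilon$ whenever $E\ge C\epsilon^{-2}$ and $N\ge C_d\,N_*(E,\epsilon)\ln^C(e/\epsilon)$. Conversely, there is such a class for which $\epsilon_2(E,N)\le\epsilon$ requires $E\ge c\epsilon^{-2}$ and $N\ge c_dN_*(E,\epsilon)$.
\end{corollary}

\begin{proof}
A set system with shatter function $O(n^d)$ has discrepancy $O_d(n^{1/2-1/(2d)}\ln^C(2n))$ on $n$ points~\citep{mww}. Hence $\rho(L)\le C_d\lambda^CN^{-1/2}L^{-1/(2d)}$. Sufficiency follows from \eqref{eq:two} by treating the cases $L_E=N$ and $L_E<N$ separately.

For necessity, let $\cZ$ be the disjoint union of the $d$-dimensional projective spaces over the fields of order $q=2,4,8,\dots$. Let $\cF$ consist of their hyperplanes. A shattered set lies in one hyperplane and is linearly independent, so the VC dimension is at most $d$.

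The space of order $q$ has $k\le2q^d$ points and $k$ hyperplanes. Its incidence matrix satisfies $MM^\top=q^{d-1}I+t\mathbf 1\mathbf 1^\top$ with $t\ge0$, so $|\det M|\ge q^{k(d-1)/2}$. Take these $k$ points and a point $z_0$ from another component. Then $\cC\subseteq\{x:\|Mx\|_\infty\le1\}$, which gives $\Lambda(k)\ge q^{(d-1)/2}/2$. By monotonicity, $\Lambda(n)\ge c_dn^{1/2-1/(2d)}$ for all $n$. Theorem~\ref{thm:lower} now yields $\epsilon\ge c_dN^{-1/2}L_E^{-1/(2d)}$. Substituting $L_E\le2+\ln E$ and $L_E\le N$ gives the two terms of $N_*$.
\end{proof}

\subsection{Discussion}

\noindent\textbf{(1) Examples}. Table~\ref{tab} evaluates the criteria for several metrics, with geometric classes restricted to rational points. The first two rows use known discrepancy bounds~\citep{alexander,matousek}. For total variation on $k$ symbols, $\disc(n)$ is of order $\min\{n,k\}$ directly from the definition. For the Wasserstein distance, $\alpha(n)$ is of order $n^{-1/d}$. A fine uniform grid gives the lower bound, and cutting $P$ into $n$ equal masses along a $(1/d)$-H\"older space-filling curve gives the upper bound. In this last case, additional domains bring no polynomial saving.

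\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Metric on domains & $\Lambda(n)$ & $\rho(L)$ & $N$ needed as $E\to\infty$\\
\hline
Halfspaces in $\R^d$ & $n^{1/2-1/(2d)}$ & $N^{-1/2}L^{-1/(2d)}$ & $\epsilon^{-2d/(d+1)}$\\
Axis-parallel boxes in $\R^d$ & $1$ & $(NL)^{-1/2}$ & $\epsilon^{-1}$\\
Total variation, $k\le N$ symbols & $\min\{n,k\}$ & $k/\sqrt{N\max\{k,L\}}$ & $k/\epsilon$\\
Wasserstein on $[0,1]^d$, $d\ge2$ & $n^{1-1/d}$ & $N^{-1/d}$ & $\epsilon^{-d}$\\
\hline
\end{tabular}
\caption{Rates up to logarithmic factors and constants depending on $d$.}
\label{tab}
\end{table}

\noindent\textbf{(2) The scaling law}. For the average loss of a fixed classifier, the risk is linear in $P$, and one sample per domain suffices as $E\to\infty$. Subtracting each domain's optimal loss does not change the excess risk. An intercept can therefore arise only when the objective is nonlinear in the domain. For Lipschitz objectives, our results show that an intercept of the kind anticipated by \citet{zheng} does exist. The approach to it is governed by $\ln E$, however, and is far slower than inverse linear.

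\medskip
\noindent\textbf{(3) When empirical distributions are enough}. By Lemma~\ref{lem:subspace} with $k=0$, replacing each domain by its empirical distribution costs at most $C\lambda^2\rho(1)\le C\lambda^2\sqrt{L_E}\,\rho(L_E)$. When $E$ is polynomial in $N$, Theorem~\ref{thm:lower} thus shows that this common practice is optimal up to logarithmic factors, for every metric. A polynomial improvement in $N$ requires $\ln E$ to be a power of $N$.

\medskip
\noindent\textbf{(4) Limitations}. The characterization concerns the hardest Lipschitz loss for a given metric. A particular loss, such as a smooth one, may need fewer samples. We have not optimized the factor $\lambda^8$, and we claim no lower bound for the dependence on $K$. Finally, the results are statistical, and we do not give an efficient implementation of the learner.

\section{Related Works}

\noindent\textbf{Theoretical Bounds}: The analyses of \citet{baxter} and \citet{blanchard}, and of distribution regression~\citep{szabo}, approximate each domain by its sample. \citet{dhs} characterize the number of domains when errors within each domain can be estimated accurately, and \citet{dgh} study adversarially chosen domains. \citet{aliakbarpour} and \citet{alon} show that a bounded number of samples per task can suffice in realizable meta-learning.

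The closest results concern populations of coins. \citet{tian} obtained the rate $1/N$ for estimating the distribution of the biases. \citet{vinayak} obtained the rate $1/\sqrt{N\ln E}$ in an intermediate range, with a matching lower bound. These are the values of $\rho(L_E)$, up to constants, when $|\cZ|=2$. \citet{li} treat mixtures over finite alphabets. \citet{zhang} apply polynomial approximation to threshold functionals of a scalar mean. Our lower bound follows the moment-matching method used for coins, with a volume argument supplying the two meta-distributions.

\medskip
\noindent\textbf{Techniques}: The connection between discrepancy and coresets is classical~\citep{mww,matousek} and was developed for machine learning by \citet{karnin}. Lemma~\ref{lem:subspace} is a variant of the factorization argument of \citet{dntt} and of results in \citet[Chapter 9]{pisier}. Lemma~\ref{lem:bag} combines bagging~\citep{breiman} with the polynomial argument behind Pisier's $K$-convexity bound. Lemma~\ref{lem:smooth} borrows phase encoding and clipping from quantum gradient and mean estimation~\citep{jordan,chj}. It replaces the quantum oracle with the classical Poisson product estimator~\citep[see][]{beskos}.

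\section{Conclusion}

We characterized, up to logarithmic factors, the number of samples per domain needed to learn with Lipschitz losses under any bounded integral probability metric. With unlimited domains, the requirement is the size of an optimal coreset. With finitely many, it is determined by the discrepancy at scales between $\ln E$ and $N$. Removing the logarithmic factors and finding efficient learners remain open.

\appendix

\section{Lemmas}

We first state the published results that we use, and then prove the remaining lemmas.

\begin{lemma}[Known Results]
\label{lem:facts}
Let $X$ be a real normed space of dimension at most $n$.
\begin{enumerate}
\item[(a)] \citep{lt} The functional $\g$ is a norm, $\g(TA)\le\g(T)\|A\|_\op$, and $\Ex\|T\varepsilon\|^2\le\frac\pi2\g(T)^2$. Multiplying the vectors $y_i$ by scalars in $[-1,1]$ does not increase $\Ex\|\sum_i\varepsilon_iy_i\|$.
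\item[(b)] ($K$-convexity; \citealp[Chapter 2]{pisier}) If $\varphi:\R^n\to X$ and $Ye_i=\Ex[G_i\varphi(G)]$, then $\g(Y)\le C_0\ln(2n)(\Ex\|\varphi(G)\|^2)^{1/2}$, with $C_0$ absolute.
\item[(c)] (Santal\'o) A symmetric convex body $\cC\subset\R^j$ and its polar satisfy $\vol(\cC)\vol(\cC^\circ)\le(2\pi e/j)^j$.
\item[(d)] (John) There is a Euclidean norm on $X$ with $\|\cdot\|\le|\cdot|\le\sqrt n\,\|\cdot\|$.
\item[(e)] (Markov) A real polynomial $f$ of degree at most $m$ satisfies $|f'(0)|\le(2m^2/q)\max_{[0,q]}|f|$. By duality, the same holds for polynomials with values in a normed space.
\item[(f)] \citep{dntt} For $y_1,\dots,y_n\in X$, define, with $I$ ranging over nonempty subsets of $[n]$,
\[
\mathrm{hd}=\max_I\min_{\sigma\in\{\pm1\}^I}\Big\|\sum_{i\in I}\sigma_iy_i\Big\|,
\qquad
\mathrm{vl}=\max_I\ \vol\Big\{x\in\R^I:\Big\|\sum_{i\in I}x_iy_i\Big\|\le1\Big\}^{-1/|I|}.
\]
Then the hereditary discrepancy satisfies $c\,\mathrm{vl}\le\mathrm{hd}\le C\ln(2n)\,\mathrm{vl}$.
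\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian Smoothing below the Sampling Scale]
\label{lem:smooth}
Let $u:\cZ\to\R^p$ satisfy $|u|\le1$. Let $n\ge1$, $0<\beta\le n$, $\kappa\ge1$, and $\tau=4\kappa/\sqrt{\beta n}$. For every Borel function $h:\R^p\to[0,1]$, there is a statistic $\hat h$ of $2n$ samples such that $|\hat h|\le e^\beta$ and, for every $P$,
\[
|\Ex\hat h-\Ex h(Pu+\tau G)|\le3\cdot2^{-n}+ne^{-\kappa^2/4}.
\]
\end{lemma}

\begin{proof}
Put $\nu=n/8$ and $s=1/(2\tau)$, so that $\kappa s=\sqrt{\beta n}/8\le\nu$. Let $\phi$ be the density of $\mathcal N(0,s^2I)$, and let
\[
\psi(t)=\sqrt{\phi(t)}\,e^{\ii\langle t,Pu\rangle}\in L^2(\R^p).
\]
If $\mathsf F$ is the unitary Fourier transform, then $|\mathsf F\psi|^2$ is the density of $\mathcal N(Pu,\tau^2I)$. Let $O=\mathsf F^{-1}h\mathsf F$, with $h$ acting by multiplication. Then $\|O\|_\op\le1$ and $\langle\psi,O\psi\rangle=\Ex h(Pu+\tau G)$.

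Let $c_t(z)$ be $\langle t,u(z)\rangle$ clipped to $[-\kappa s,\kappa s]$. From samples $Z_1,\dots,Z_n$, form
\[
\hat\psi(t)=\sqrt{\phi(t)}\sum_{k=0}^ne^{-\nu}\frac{\nu^k}{k!}\prod_{l=1}^k\Big(1+\frac{\ii\,c_t(Z_l)}{\nu}\Big).
\]
Each factor has squared modulus at most $1+\beta/n$, so $\|\hat\psi\|_2^2\le e^\beta$. The mean of $\hat\psi$ is
\[
\bar\psi(t)=\sqrt{\phi(t)}\,e^{-\nu}\sum_{k=0}^n\frac{(\nu+\ii Pc_t)^k}{k!}.
\]
Since $|\nu+\ii Pc_t|\le\sqrt2\nu$ and $\sum_{k>n}(\sqrt2e\nu/k)^k\le2^{-n}$, this is within $2^{-n}$ in $L^2$ of the unit vector $\sqrt{\phi(t)}\,e^{\ii Pc_t}$. In particular, $\|\bar\psi\|_2\le2$.

For fixed $z$ and $t\sim\phi$, the variable $\langle t,u(z)\rangle$ is centered Gaussian with variance at most $s^2$. Jensen's inequality therefore gives
\[
\int\phi(t)\,|Pc_t-\langle t,Pu\rangle|^2\,dt\le s^2\,\Ex(|G_1|-\kappa)_+^2\le s^2e^{-\kappa^2/2}.
\]
As $s\le n/8$, we get $\|\bar\psi-\psi\|_2\le2^{-n}+(n/8)e^{-\kappa^2/4}$.

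Form $\hat\psi_1,\hat\psi_2$ from two disjoint blocks, and set $\hat h=\operatorname{Re}\langle\hat\psi_1,O\hat\psi_2\rangle$. Then $|\hat h|\le e^\beta$. By independence, $\Ex\hat h=\langle\bar\psi,O\bar\psi\rangle$, which is within $3\|\bar\psi-\psi\|_2$ of $\langle\psi,O\psi\rangle$.
\end{proof}

To apply this lemma, we need to factor $v$ through a Euclidean space. We first do so on a finite list of points.

\begin{lemma}[Large Subspaces of Small Gaussian Norm]
\label{lem:subspace}
Let $V:\R^n\to\BB$ have columns $v(z_1),\dots,v(z_n)$. For every integer $k\ge0$, there is an orthogonal projection $\Pi$ of rank at most $2k$ such that
\[
\g(V(I-\Pi))\le C\ln(2n)\sqrt n\sum_{k<j\le n}\Lambda(j)j^{-3/2}.
\]
\end{lemma}

\begin{proof}
If $k\ge n$, take $\Pi=I$. Otherwise, let $X$ be the range of $V$. Let $\mathcal S$ be the set of symmetric matrices with $0\preceq\Sigma\preceq I$ and $\tr(I-\Sigma)\le k$. Let $\mathcal Y$ be the set of linear maps $Y:\R^n\to X^*$ with $\g(Y)\le C_0\ln(2n)$. Both sets are compact and convex.

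By duality, $\g(V\Sigma)=\Ex\langle\varphi(G),V\Sigma G\rangle$ for some $X^*$-valued $\varphi$ with $\Ex\|\varphi(G)\|^2\le1$. This equals $\tr(Y^*V\Sigma)$ for $Ye_i=\Ex[G_i\varphi(G)]$, and $Y\in\mathcal Y$ by Lemma~\ref{lem:facts}(b). The minimax theorem gives
\begin{equation}
\label{eq:minimax}
\min_{\Sigma\in\mathcal S}\g(V\Sigma)\le\max_{Y\in\mathcal Y}\min_{\Sigma\in\mathcal S}\tr(Y^*V\Sigma)\le\max_{Y\in\mathcal Y}\sum_{j>k}s_j(Y^*V).
\end{equation}
Here $s_j$ is the $j$-th largest singular value. The last step takes $I-\Sigma$ to be the projection onto the top $k$ right singular vectors of $Y^*V$.

Fix $Y$ and $j$ with $s_j=s_j(Y^*V)>0$. Let $O$ be the $n\times j$ matrix of the top left singular vectors. Apply the Cauchy--Binet formula to $O^\top Y^*V$, and use $\binom nj\le(en/j)^j$. We obtain a set $A$ of $j$ columns such that $M=(YO)^*V_A$ satisfies
\[
|\det M|^{1/j}\ge s_j\sqrt{j/(en)}.
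\]
The body $\cC=\{x:\|V_Ax\|\le1\}$ is bounded, because $M$ is invertible. Its volume is at least $\Lambda(j)^{-j}$. The set $\{y:\|YOy\|\le2\g(Y)\}$ has Gaussian measure at least $3/4$, and hence volume at least $1$. Its image under $M^\top$ lies in $2\g(Y)\cC^\circ$, since $\langle M^\top y,x\rangle=\langle YOy,V_Ax\rangle$. By Lemma~\ref{lem:facts}(c),
\[
|\det M|^{1/j}\le2\g(Y)\vol(\cC^\circ)^{1/j}\le4\pi e\,\g(Y)\Lambda(j)/j .
\]
Thus $s_j\le C\ln(2n)\sqrt n\,\Lambda(j)j^{-3/2}$.

Let $\Sigma$ attain the minimum on the left of \eqref{eq:minimax}, and let $\Pi$ project onto its eigenvectors with eigenvalue less than $1/2$. The trace constraint gives rank at most $2k$. Also $I-\Pi=\Sigma\Sigma'$ for some $\Sigma'$ with $\|\Sigma'\|_\op\le2$, so $\g(V(I-\Pi))\le2\g(V\Sigma)$.
\end{proof}

\begin{lemma}[Factorization on a Sample]
\label{lem:factor}
Let $V$ be as in Lemma~\ref{lem:subspace}, with $n\le N$. Let $1\le L\le N$ and $\rho=\rho(L)$.
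\begin{enumerate}
\item[(a)] There is an orthogonal projection $B$ with $\tr B\ge n/2$ and $\g(VB)\le C\lambda N\rho$.
\item[(b)] We can write $V=TU+W$, where $U$ is an $n\times n$ matrix and
\[
\|U\|_{\mathrm F}^2\le C\lambda n,\qquad \g(T)\le C\lambda^3\sqrt{LN}\,\rho,\qquad \g(W)\le C\lambda^2N\rho .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $B=I-\Pi$ in Lemma~\ref{lem:subspace} with $k=\lfloor n/4\rfloor$. Then use $\sum_{j>k}j^{-3/2}\le3/\sqrt{k+1}$ and $\Lambda(N)\le N\rho$.

For (b), put $H=\sqrt{LN}\rho$, so that $\Lambda(j)\le H\max\{1,\sqrt{j/L}\}$ for all $j\le N$. Let $m=\lceil\log_2L\rceil$. For $0\le i\le m$, let $\Pi_i$ project onto the sum of the ranges given by Lemma~\ref{lem:subspace} for $k=1,2,4,\dots,2^i$. Put $\Pi_{-1}=0$, which corresponds to $k=0$. These projections are nested, and $\Pi_i$ has rank at most $2^{i+2}$. Since $2^i\le2L$,
\[
\g(V(I-\Pi_i))\le C\lambda\sqrt n\,H\big(2^{-i/2}+\lambda/\sqrt L\big)\le C\lambda^2H\sqrt{n/2^i}\qquad(-1\le i\le m).
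\]
With $D_i=\Pi_i-\Pi_{i-1}$, set
\[
U=\sum_{i=0}^m\sqrt{n/2^i}\,D_i,\qquad T=\sum_{i=0}^m\sqrt{2^i/n}\,VD_i,\qquad W=V(I-\Pi_m).
\]
Then $TU=V\Pi_m$ and $\|U\|_{\mathrm F}^2\le4n(m+1)$. The other two bounds follow from $\g(VD_i)\le\g(V(I-\Pi_{i-1}))$, $m+1\le C\lambda$, and $2^m\ge L$.
\end{proof}

The factorization must next be extended to unseen points. For one new point, we can add it to the sample and recompute. The difficulty is that different new points then use different factorizations. The following lemma shows that bagging overcomes this in any normed space. We call a subset \emph{$q$-random} if it keeps each element independently with probability $q$.

\begin{lemma}[Bagging in a Normed Space]
\label{lem:bag}
Let $X$ have dimension at most $p$, and let $q=1/16$. Suppose that vectors $y(i,A)\in X$, for $i\in A\subseteq[n]$, satisfy
\[
\Ex\Big\|\sum_{i\in A}\varepsilon_iy(i,A)\Big\|^2\le1\qquad\text{for every }A.
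\]
Let $S$ be a $\frac12$-random subset of $[n]$. For $i\notin S$, let $\bar y(i,S)$ be the mean of $y(i,A\cup\{i\})$ over a $q$-random subset $A$ of $S$. Then
\[
\Ex\Big\|\sum_{i\notin S}\varepsilon_i\bar y(i,S)\Big\|^2\le C\ln^4(2p).
\]
\end{lemma}

\begin{proof}
Put $\omega_i=0$ for $i\in S$ and $\omega_i=\varepsilon_i$ otherwise. For $t\in[0,q]$, generate $\eta\in\{0,\pm1\}^n$ from $\omega$, independently in each coordinate, as follows.
\begin{itemize}
\item If $\omega_i=0$, then $\eta_i$ is a uniform sign with probability $q-t$, and $0$ otherwise.
\item If $\omega_i\ne0$, then $\eta_i=\omega_i$ with probability $t$, and $0$ otherwise.
\end{itemize}
For every $t$, the $\eta_i$ are independent and take each of the values $\pm1$ with probability $q/4$.

Let $F(\eta)=\sum_{i\in\operatorname{supp}\eta}\eta_i\,y(i,\operatorname{supp}\eta)$ and $f_t(\omega)=\Ex_t[F(\eta)\mid\omega]$. Then $f_t$ is a polynomial in $t$ with values in $L^2(X)$. The assumption and Jensen's inequality give $\|f_t\|_{L^2(X)}\le1$ for $t\in[0,q]$. The terms with $i\in S$ vanish by sign symmetry, so
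\[
f_t(\omega)=t\sum_{i\notin S}\omega_i\,\Ex_t\big[y(i,\{i\}\cup\operatorname{supp}\eta)\mid\omega\big].
\]
The sum that we must bound is therefore the derivative $f'_0$.

We now bound $f_t$ for complex $t$. A complex function of one coordinate has the form $h(\eta)=h_0+a|\eta|+b\eta$. The conditional expectation, extended polynomially in $t$, maps it to
\[
\mathcal K_th(\omega)=h_0+a(q-t)+a(2t-q)|\omega|+bt\omega .
\]
Both functions have mean $h_0+aq/2$, and their variances are
\[
\operatorname{Var}h=\tfrac q2\big(1-\tfrac q2\big)|a|^2+\tfrac q2|b|^2,
\qquad
\operatorname{Var}\mathcal K_th=\tfrac14|2t-q|^2|a|^2+\tfrac12|t|^2|b|^2 .
\]
For $q=1/16$ and $|t|\le2q$, the second is at most the first. Thus $\mathcal K_t$ is an $L^2$ contraction on this disk. So is $\mathcal K_t^{\otimes n}$, also on Hilbert-valued functions.

Give $X$ the Euclidean norm of Lemma~\ref{lem:facts}(d) and complexify. In that norm, $f_t=\mathcal K_t^{\otimes n}F$ has $L^2$ norm at most $\sqrt p$ on the disk. By Cauchy's estimate, the coefficient of $t^j$ has $L^2(X)$ norm at most $\sqrt p\,(2q)^{-j}$. With $m=\lceil\log_2(2p)\rceil$, the terms of degree greater than $m$ contribute at most $\sqrt p\,2^{-m}\le1$ on $[0,q]$. The Taylor polynomial of degree $m$ is thus bounded by $2$ there. Lemma~\ref{lem:facts}(e) gives $\|f_0'\|_{L^2(X)}\le4m^2/q$.
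\end{proof}

\begin{lemma}[Learning a Factorization]
\label{lem:learn}
Let $1\le n\le N$, $1\le L\le N$, $\rho=\rho(L)$, and $J=\lceil16\lambda\rceil$. From $Jn$ samples of an unknown domain $P$, a randomized procedure constructs $u:\cZ\to\R^p$, a linear map $T:\R^p\to\BB$, and $w:\cZ\to\BB$ such that, always,
\[
v=Tu+w,\qquad |u|\le1,\qquad \g(T)\le C\lambda^{13/2}\sqrt{LN}\,\rho .
\]
Moreover, $\Ex\Rad_n(w)\le C\lambda^5N\rho$ for every $P$.
\end{lemma}

\begin{proof}
The procedure has $J$ stages, each with $n$ fresh samples. It maintains a known set $\cZ'$ of \emph{active} points, initially $\cZ$. Each stage defines $u$ and $w$ on part of $\cZ'$ and removes that part. We analyze one stage conditionally on the earlier ones.

\emph{Step 1: a symmetric rule.} Given a list of at most $n$ points, apply Lemma~\ref{lem:factor}(a) to its active points and pad the matrix with zeros. Average the result over all orderings of the list, so that the rule commutes with permutations.

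Let $z_1,\dots,z_n$ be the samples of this stage, let $V$ have columns $v(z_i)$, and let $n'$ be the number of active samples. For $A\subseteq[n]$, let $B_A$ be the matrix that the rule assigns to $(z_i)_{i\in A}$, padded to size $n\times n$. By convexity, $0\preceq B_A\preceq I$ and $\g(VB_A)\le C\lambda N\rho$. Also, $\tr B_A$ is at least half the number of active points in $A$.

\emph{Step 2: extension to all points.} Draw a $\frac12$-random set $S\subseteq[n]$, and let $V_S$ consist of the corresponding columns. For any $z\in\cZ$, apply the rule to the list formed by $(z_i)_{i\in A}$ and $z$, and take the column belonging to $z$. Average this column over a $q$-random subset $A$ of $S$, with $q=1/16$. Denote its diagonal entry by $b(z)\in[0,1]$ and its other entries by $-a(z)\in\R^S$. Put
\[
r(z)=b(z)v(z)-V_Sa(z).
\]
These functions vanish outside $\cZ'$, and $a(z)$ is supported on active indices. They depend only on $S$ and $(z_i)_{i\in S}$. Given these, the points $z_i$ with $i\notin S$ are fresh samples from $P$.

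Let $\mathbf A$ be the matrix with columns $a(z_i)$, $i\notin S$. Conditionally on $z_1,\dots,z_n$, we claim that
\begin{equation}
\label{eq:three}
\Ex\Big\|\sum_{i\notin S}\varepsilon_ir(z_i)\Big\|\le C\lambda^3N\rho,
\qquad
\Ex\|\mathbf A\|_\op^2\le C\lambda^4,
\qquad
\Ex\sum_{i\notin S}b(z_i)\ge\frac{n'}4 .
\end{equation}
The first bound is Lemma~\ref{lem:bag}, rescaled, in the range of $V$ with $y(i,A)=VB_Ae_i$. Indeed, $\bar y(i,S)=r(z_i)$ because the rule commutes with permutations.

For the second, apply Lemma~\ref{lem:bag} to $y(i,A)=B_Ae_ie_i^\top$ in the $n^2$-dimensional space of matrices with the operator norm. Its assumption holds because $\|B_A\operatorname{diag}(\varepsilon)\|_\op\le1$. Up to the signs of its columns, $\mathbf A$ is a submatrix of $\sum_{i\notin S}\varepsilon_i\bar y(i,S)$.

For the third, let $A$ be a $(q/2)$-random subset of $[n]$. The left side equals
\[
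\frac12\sum_{i=1}^n\Ex(B_{A\cup\{i\}})_{ii}=\frac1q\,\Ex\tr B_A\ge\frac{n'}4 .
\]

\emph{Step 3: settling a constant fraction of the mass.} Apply Lemma~\ref{lem:factor}(b) to the active points of $S$, obtaining $T',U,W$. If there are none, take all three to be zero. Then $V_Sa(z)=T'Ua(z)+Wa(z)$ and $\|U\|_{\mathrm F}^2\le C\lambda n'$.

Let $\mathcal G$ be the event $n-|S|\ge n/8$. Call $z\in\cZ'$ \emph{settled} if $\mathcal G$ holds, $b(z)\ge1/32$, and $|Ua(z)|^2\le C_1\lambda^5$, where $C_1$ is chosen below. For settled points, put
\[
u'(z)=\frac{Ua(z)}{b(z)},\qquad w'(z)=\frac{r(z)+Wa(z)}{b(z)},
\]
and set both to zero elsewhere. Then $v=T'u'+w'$ on the settled set, and $|u'|\le C\lambda^{5/2}$.

The third bound in \eqref{eq:three} gives $\Ex[(n-|S|)Pb]\ge nP(\cZ')/4$. Outside $\mathcal G$, we have $(n-|S|)Pb\le nP(\cZ')/8$. Therefore $\Ex[\mathbf 1_{\mathcal G}Pb]\ge P(\cZ')/8$. The second bound in \eqref{eq:three} gives
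\[
\Ex\big[\mathbf 1_{\mathcal G}P|Ua|^2\big]\le\frac8n\,\Ex\|U\mathbf A\|_{\mathrm F}^2\le\frac{C\lambda}{n}\,\Ex\big[n'\|\mathbf A\|_\op^2\big]\le C\lambda^5P(\cZ').
\]
By Markov's probability inequality, a large absolute $C_1$ ensures that the condition on $|Ua|$ excludes expected mass at most $P(\cZ')/32$ on $\mathcal G$. Also $P\{b\ge1/32\}\ge Pb-P(\cZ')/32$. Hence the settled set has expected mass at least $P(\cZ')/16$.

On $\mathcal G$, we have $\Rad_n(w')\le8\Rad_{n-|S|}(w')$, and outside $\mathcal G$ we have $w'=0$. Moreover, $w'$ is $r+Wa$ multiplied by a scalar function with values in $[0,32]$. Lemma~\ref{lem:facts}(a) and \eqref{eq:three} thus give
\[
\Ex\Rad_n(w')\le C\,\Ex\Big\|\sum_{i\notin S}\varepsilon_ir(z_i)\Big\|+C\,\Ex\big[\g(W)\|\mathbf A\|_\op\big]\le C\lambda^4N\rho .
\]

\emph{Step 4: combining the stages.} After $J$ stages, the active set has expected mass at most $(15/16)^J\le1/N$. Let $u$ be the concatenation of the maps $u'$, and let $T$ act on each block by the corresponding $T'$. Let $w$ be the sum of the maps $w'$ and the restriction of $v$ to the final active set. Then $v=Tu+w$ everywhere.

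Each point is settled at most once, so $|u|\le C\lambda^{5/2}$. The triangle inequality gives $\g(T)\le C\lambda^4\sqrt{LN}\rho$ and $\Ex\Rad_n(w)\le C\lambda^5N\rho+1$. Since $N\rho\ge1/2$, the last term is absorbed. Dividing $u$ by $C\lambda^{5/2}$ and multiplying $T$ by the same factor completes the proof.
\end{proof}

\begin{lemma}[Indistinguishable Meta-Distributions]
\label{lem:priors}
For every $1\le j\le N$, there are finitely supported meta-distributions $\mu_0,\mu_1$ whose supports are at distance at least $\Delta=\Lambda(j)/(50\sqrt{jN})$. The laws that they induce on the $N$ samples of one domain have total variation distance at most $e^{-4j}$, and they coincide if $j=N$.
\end{lemma}

\begin{proof}
Choose $k\le j$ and $z_0,\dots,z_k$ such that $\cC=\cC(z_0,\dots,z_k)$ has volume at most $(2/\Lambda(j))^k$. The points are distinct because this volume is finite. Put $s=\frac12\sqrt{j/N}$. For $x\in[-s/k,s/k]^k$, define a domain by
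\[
P_x(z_i)=\frac1{2k}+x_i\quad(1\le i\le k),\qquad P_x(z_0)=\frac12-\sum_ix_i .
\]
Take a maximal subset of the cube whose domains are pairwise at distance at least $\Delta$. The translates of $\Delta\cC$ by its elements cover the cube. Its size is therefore at least
\[
\frac{(2s/k)^k}{\Delta^k\vol\cC}\ge\Big(\frac{25j}{k}\Big)^k>\Big(\frac{9ej}{k}\Big)^k\ge\binom{k+8j}{k}.
\]
The last number is the dimension of the space of polynomials of degree at most $8j$ in $k$ variables. Some nonzero signed measure on the subset thus annihilates all these polynomials. Its positive and negative parts have equal mass. Normalizing them gives $\mu_0,\mu_1$, which have disjoint supports and equal moments in $x$ up to degree $8j$.

Let $\xi_x=dP_x/dP_0-1$. This function is linear in $x$ and has mean zero under $P_0$. Its second moment is
\[
P_0\xi_x^2=2k|x|^2+2\Big(\sum_ix_i\Big)^2\le4s^2=j/N .
\]
The likelihood ratio of $N$ samples is $\sum_{A\subseteq[N]}\prod_{l\in A}\xi_x(Z_l)$. The terms with $|A|\le8j$ have the same average under $\mu_0$ and $\mu_1$, and there are no other terms if $j=N$. The terms are orthogonal in $L^2(P_0^N)$. For every $x$, the sum of the remaining ones therefore has squared norm at most
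\[
\sum_{m>8j}\binom Nm\Big(\frac jN\Big)^m\le\sum_{m>8j}\Big(\frac e8\Big)^m\le e^{-8j}.
\]
The two mixture densities thus differ by at most $2e^{-4j}$ in $L^1(P_0^N)$, which proves the claim.
\end{proof}

\end{document}
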